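# Regular and Stable Encoders of Near-Linear Width Cannot Beat the Chebyshev Rate on Warm-Started ℓ⁰ Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding algorithms are often unrolled into networks that are trained for one dictionary, in the hope that a few layers will replace many iterations. Classical lower bounds do not apply to such encoders, because those bounds hide the dictionary from the algorithm. We determine the best worst-case rate of a $K$-layer encoder on $\ell^0$ regularized least squares, started from a point with the optimal support, for fixed $K$ and dimension $n\to\infty$. The weights are unrestricted and the width is $o(n^{1+1/K^2})$. The encoder must be regular (differentiable at suitable starting points, as bias-free hard-thresholding networks are) or stable (locally Lipschitz activations and a bounded end-to-end Lipschitz constant). The optimal rate is exactly that of $K$ untrained gradient steps with Chebyshev step sizes and support projection, including the constant. If support projection is the only activation, the same holds at every width.

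## 1 INTRODUCTION

We consider the $\ell^0$ regularized least squares problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+\lambda\|x\|_0,\qquad g(x)=\|y-Dx\|^2,\tag{1}$$

where $\lambda>0$, the dictionary $D$ is fixed, and the signal $y$ varies.

Yang and Yu (2019) combine Nesterov's acceleration with a projection onto the current support, and obtain an $O(1/K^2)$ bound on the objective gap once the support has stopped changing. They also unroll their algorithms into trainable networks. Following Gregor and LeCun (2010), they expect these encoders to need many fewer layers than the algorithms need iterations.

This raises a question: can training improve on the accelerated rate? The lower bounds of Nemirovsky (1992) and Nesterov (2004) do not answer it. They concern algorithms that discover the objective through an oracle, whereas an encoder can store any function of $D$. It solves ordinary least squares with one matrix multiplication. The only possible obstacle is that the same weights must serve exponentially many supports. We show that this obstacle restores the classical bounds exactly.

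### 1.1 Main Results

Suppose $\mu I\preceq D^\top D\preceq I$, and give the encoder a starting point $x^0$ with the support of the global minimizer $x^*$. Its activation functions may depend on $x^0$ in any way. In the following statements the depth $K$ is fixed and $n\to\infty$.

- **Exact rates (Theorems 1 and 3).** Consider regular or stable encoders of width $o(n^{1+1/K^2})$. In the worst case over dictionaries, the best guarantee of the form $F(f(y))-F(x^*)\le\varepsilon\,(F(x^0)-F(x^*))$ has
$$\varepsilon\to\Big(\frac{2q^K}{1+q^{2K}}\Big)^2,\qquad q=\frac{1-\sqrt\mu}{1+\sqrt\mu}.\tag{2}$$
If $\mu\le(2K+1)^{-2}$, the best guarantee of the form $F(f(y))-F(x^*)\le\varepsilon\|x^0-x^*\|^2$ has
$$\varepsilon\to\frac1{(2K+1)^2}.\tag{3}$$
Both are attained without training. Both also hold at every width for networks of linear maps and support projections.

- **Comparison with conjugate gradients (Theorem 2).** For a random dictionary and a family of Gaussian input distributions, stable encoders of the above width with outputs on the given support do not beat $K$ conjugate gradient steps on average. This holds at every input scale, and also for $x^0=0$.

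- **The Lasso (Corollary 1).** For stable encoders, the lower bounds in (2) and (3) also hold with the $\ell^1$ penalty.

Much of the theory of unrolling shows that good weights exist or can be learned (Xin et al., 2016; Chen et al., 2018; Karan et al., 2024). The limitations known to us prescribe the form of a layer. Liu et al. (2019) show that one soft-thresholding architecture converges at best linearly, under conditions on its weights and thresholds. Ablin et al. (2019) show that the late layers of a convergent network of this type approach ordinary proximal gradient steps. Hosseini (2026) shows that an unrolled denoiser with learned scalar coefficients remains a polynomial filter. Optimality theorems for message passing (Celentano et al., 2020; Dudeja et al., 2024) allow multiplication by the data matrix or its spectral functions. Here the matrices are arbitrary, and no bound is placed on any individual weight or layer.

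Our main tool descends from the dimension argument of Shoup and Smolensky (1997) and Raz (2010), which concerns exact computation by arithmetic circuits. We combine it with a tensor-power moment bound, in the manner of Welch (1974) and Alon (2009), so that it excludes even a small constant correlation with the target. The result for unlimited width uses the polynomial method (Beals et al., 2001). Fixed matrices interleaved with freely chosen diagonal matrices also occur in unitary synthesis, where Lombardi et al. (2024) treat one diagonal factor.

### 1.2 Notations

We write $A=D^\top D$ and $\|x\|_A^2=x^\top Ax$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a support $S$, the coordinate projection is $P$, its range is $\mathbb R^S$, and $1_S$ is the indicator vector. For $n\times n$ matrices we put

$$\tau(X)=\tfrac1n\operatorname{tr}X,\qquad\langle X,Y\rangle=\tau(X^\top Y),\qquad\|X\|_\tau^2=\langle X,X\rangle .$$

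$T_N$ is the Chebyshev polynomial of the first kind. Constants denoted by $C$ may change between occurrences. They never depend on $n$, the width or the encoder.

## 2 ALGORITHMS

### 2.1 Instances and Rates

An *instance* is a pair $(y,x^0)$ such that (1) has a unique global minimizer $x^*$, and $x^*$ and $x^0$ have the same support $S$. For a method with output $f(y)=f(y;x^0)$, let $\varepsilon_0(f)$ and $\varepsilon_1(f)$ be the smallest numbers in $[0,\infty]$ such that, on every instance,

$$F(f(y))-F(x^*)\le\varepsilon_0(f)\|x^0-x^*\|^2,\qquad F(f(y))-F(x^*)\le\varepsilon_1(f)\big(F(x^0)-F(x^*)\big).$$

### 2.2 Gradient Descent with Support Projection and Chebyshev Steps

Let $\mathcal R_N$ be the set of real polynomials $r$ of degree at most $N$ with $r(0)=1$. For $\mu\in(0,1)$ and $\gamma\in\{0,1\}$, define

$$c_\gamma(N,\mu)=\min_{r\in\mathcal R_N}\ \max_{t\in[\mu,1]}t^{1-\gamma}r(t)^2.\tag{4}$$

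By the alternation theorem, the minimizer has $N$ roots in $(\mu,1)$. They give the step sizes of a classical method (Young, 1953).

**Algorithm 1** Chebyshev Steps with Support Projection

> **Input:** $(y,x^0)$, and the roots $t_1,\dots,t_K$ of the minimizer of (4) for $N=K$.
>
> For $k=1,\dots,K$, set $x^k=P\big(x^{k-1}-t_k^{-1}(Ax^{k-1}-D^\top y)\big)$.
>
> **Output:** $x^K$.

### 2.3 Learned Encoders

An encoder of depth $K$ and width at most $m$, where $m\ge n$, has arbitrary real matrices $W_1,\dots,W_{K+1}$. For $k\le K$, the matrix $W_k$ has at most $m$ rows, which are partitioned into groups. Each group feeds one unit.

**Algorithm 2** Learned Encoder

> **Input:** $h_0=y$, the support $S$, and the starting point $x^0$.
>
> For $k=1,\dots,K$, compute $W_k(h_0,\dots,h_{k-1})$. Apply a real-valued activation $\varphi_{k,i}$ to its $i$-th group of entries to obtain the $i$-th entry of $h_k$.
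>
> **Output:** $f(y)=W_{K+1}(h_0,\dots,h_K)+v$.

The matrices and groups may depend on $D$ and $\lambda$, but not on the instance. The activations and the offset $v$ may also depend arbitrarily on $(S,x^0)$. The model thus includes biases, skip connections, and diagonal preconditioners computed from $S$ at no cost.

**Definition 1.** (Classes of encoders)

(a) *An encoder is* regular *if, for every $S$, there are points $x^0$ with support $S$ and arbitrarily large $\min_{i\in S}|x_i^0|$ such that every activation is differentiable at the argument it receives when $y=Dx^0$.*

(b) *It is* $\Gamma$-stable *if, for every $(S,x^0)$, its activations are locally Lipschitz and $y\mapsto f(y)$ is $\Gamma$-Lipschitz. We say* stable *when $\Gamma$ is bounded independently of $n$.*

(c) *It is a* projection encoder *if each unit has one argument $u$ and a fixed index $i$, and outputs $u\,1\{i\in S\}$ plus an offset depending on $(S,x^0)$.*

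**Remark 1.** Every encoder with differentiable activations is regular. So is every bias-free network with input $(y,x^0)$ that consists of linear maps and gates $(u,u')\mapsto u'\,1\{|u|>\vartheta\}$ with fixed thresholds $\vartheta>0$. Indeed, take $x^0=t1_S$ and $y=Dx^0$. By induction on the layers, every argument is a constant multiple of $t$ for large $t$, so eventually none lies on a threshold.

Such gates implement both hard thresholding and projection onto the support of a thresholded vector. One iteration of the nonmonotone method of Yang and Yu (2019) is one such layer of width $O(n)$. It remains so when the matrices in its gradient step are trained.

**Theorem 1.** (The classical upper bound) *Let $\mu I\preceq A\preceq I$. Algorithm 1 is a regular, $(2/\mu)$-stable projection encoder of depth $K$ and width $n$, with $\varepsilon_\gamma\le c_\gamma(K,\mu)$. The number $c_1(K,\mu)$ equals the limit in (2). If $\mu\le(2K+1)^{-2}$, then $c_0(K,\mu)=(2K+1)^{-2}$.*

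## 3 ANALYSIS OF A RANDOM DICTIONARY

Let $n\ge4$ be even and let $O$ be Haar distributed on $SO(n)$. Put

$$H=O\operatorname{diag}(I_{n/2},-I_{n/2})O^\top,\qquad Q=\frac{I+H}2,\qquad D=Q+\sqrt\mu\,(I-Q).\tag{5}$$

Then $A=\mu I+(1-\mu)Q$. To draw a support, take $s$ uniformly from $\{\pm1\}^{n/2}$ and set

$$R=\operatorname{diag}(s,-s),\qquad P=\frac{I+R}2,\qquad U=U_s=RH,\qquad M=PQP.$$

The support $S$ is the set on which $R$ equals $1$. For a function $\pi$, we evaluate $\pi(M)$ on $\mathbb R^S$ and extend it by zero. In particular,

$$PAP=\Lambda(M),\qquad\text{where }\Lambda(t)=\mu+(1-\mu)t.$$

A *reduced word* is a nonempty product whose factors alternate between $H$ and deterministic traceless matrices. The first lemma is a standard quantitative form of asymptotic freeness (Voiculescu, 1991). We include a proof.

**Lemma 1.** (Traces of reduced words) *Let $w$ be a reduced word with $l$ factors, each of norm at most $b$. For all $p\ge1$,*

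$$(\mathbb E_H|\tau(w)|^p)^{1/p}\le C_{l,b}\sqrt p/n.$$

Let $\widehat{U^j}(E)=\mathbb E_s[U_s^j\prod_{i\in E}s_i]$ denote the Fourier coefficients of $s\mapsto U_s^j$.

**Lemma 2.** (Good dictionaries) *There are constants $C_j$ such that, with probability at least $0.99$, the matrix $H$ has the following properties. For all $j\ge1$,*

$$\mathbb E_s|\tau(PU^j)|\le C_j/n.\tag{6}$$

*For all $j>N\ge1$, with $p=\lceil n^{1-1/N}\rceil$ and $s'$ an independent copy of $s$,*

$$\mathbb E_{s,s'}\langle U_{s'}^j,U_s^j\rangle^{2p}\le\big(C_jn^{-1-1/N}\big)^p,\tag{7}$$

$$\sum_{|E|\le N}\|\widehat{U^j}(E)\|_\tau^2\le C_jn^{-1/(N+1)}.\tag{8}$$

We call such an $H$ *good*. The next lemma rests on the algebra of two projections (Halmos, 1969). Let $\nu$ be the law of $\cos^2\phi$ for $\phi$ uniform on $[0,\pi/2]$, and define

$$V_j(\cos^2\phi)=\frac{\cos((2j+1)\phi)}{\cos\phi}.$$

For $j\ge0$, the function $V_j$ is a polynomial of degree $j$. These polynomials are orthogonal with respect to $t\,d\nu(t)$.

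**Lemma 3.** (Polynomials in $M$) *For $j\ge0$ we have $QV_j(M)=QU^jP$. If $H$ is good, then for every polynomial $\pi$,*

$$\Big|\mathbb E_s\tau(\pi(M))-\frac12\int\pi\,d\nu\Big|\le\frac{C_\pi}n.\tag{9}$$

## 4 ANALYSIS OF LEARNED ENCODERS

In this section $H$ is a fixed good matrix, $D$ is given by (5), and the encoder is chosen with full knowledge of $D$. We compare $K$ layers with $N\ge K$ iterations, and put

$$\alpha=\frac{N+1-K}{KN},\qquad\beta=\Big(\frac m{n^{1+\alpha}}\Big)^{K/4}.\tag{10}$$

The main case is $N=K$, where $\alpha=1/K^2$.

### 4.1 Jacobians of Encoders

Replace every activation in Algorithm 2 by a linear form, and collect the coefficients of layer $k$ in $\theta_k\in\mathbb R^m$. Let $J(\theta)$ be the Jacobian of the resulting affine map. By induction on the layers, $J(\theta)$ is affine in each block $\theta_k$ separately. Define

$$\chi_j(s)=\sup_{\theta:\,J(\theta)\ne0}\frac{|\tau(J(\theta)QU^jR)|}{\|J(\theta)\|_\tau},$$

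where an empty supremum is zero. The supremum is taken separately for each support, over unbounded $\theta$.

**Lemma 4.** (Jacobians do not correlate with high powers) *For all weights and all $j\ge N$,*

$$\mathbb E_s\chi_j(s)\le C_j\beta.$$

### 4.2 Comparison with Conjugate Gradients

Let $G=(1/\Lambda)(M)D$, so that $\|G\|\le\mu^{-1/2}$. If $x^0\in\mathbb R^S$ and $y=Dx^0+z$, then $g$ is minimized on $\mathbb R^S$ at $x^0+Gz$.

Fix a nonzero polynomial $a(t)=t\,a_1(t)$ and a scale $\rho>0$. Independently of $s$, draw $\xi\sim\mathcal N(0,\rho^2I/n)$ and set

$$z=B\xi,\qquad B=Q\,(\Lambda a_1)(M).\tag{11}$$

Since $DQ=Q$, we have $GB=a(M)$. Thus $a$ prescribes how the initial error is spread over the spectrum. Define

$$e_N(a)=\min_{r\in\mathcal R_N}\int\Lambda\,r(\Lambda)^2a^2\,d\nu .$$

By (9), the expected gap in $g$ after $N$ conjugate gradient steps on $\mathbb R^S$ is at most $\rho^2(e_N(a)/2+C/n)$.

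**Lemma 5.** (Reduction to Jacobians) *There are $C$ and $N'$, depending only on $a,N,\mu$, with the following property. For each $s$, let $\psi_s:\mathbb R^n\to\mathbb R^S$ be Lipschitz, with Jacobian almost everywhere in a compact convex set $\mathcal C_s$. Then there are $J_s\in\mathcal C_s$ such that*

$$\rho^{-2}\,\mathbb E\|\psi_s(B\xi)-GB\xi\|_A^2\ \ge\ \frac{e_N(a)}2-\frac Cn-C\max_{N\le j\le N'}\big|\mathbb E_s\tau(J_sQU^jR)\big|.\tag{12}$$

**Theorem 2.** (Average-case lower bound) *Let $f$ be a $\Gamma$-stable encoder of depth $K$ and width at most $m$ whose outputs lie in $\mathbb R^S$. Choose any $x^0\in\mathbb R^S$ for each $S$, possibly $x^0=0$, and let $y=Dx^0+B\xi$. Then for every $\rho>0$,*

$$\mathbb E\Big[g(f(y))-\min_{\mathbb R^S}g\Big]\ge\rho^2\Big(\frac{e_N(a)}2-\frac Cn-C\Gamma\beta\Big),$$

*where $C$ depends only on $a,N,\mu$.*

### 4.3 The Exact Worst-Case Rate

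**Theorem 3.** (Lower bound for learned encoders) *Fix $\mu\in(0,1)$, integers $1\le K\le N$, and $\delta>0$. There are $c>0$ and $n_0$ such that the following holds for every even $n\ge n_0$, every good $H$ and every $\lambda>0$. Let $f$ be an encoder of depth $K$ and width at most $m$ that satisfies one of these conditions:*

(a) *$f$ is regular and $m\le c\,n^{1+\alpha}$;*

(b) *$f$ is $\Gamma$-stable and $\Gamma^{4/K}m\le c\,n^{1+\alpha}$;*

(c) *$f$ is a projection encoder, with no restriction on $m$.*

*Then*

$$\varepsilon_\gamma(f)\ge c_\gamma(N,\mu)-\delta\qquad\text{for }\gamma=0,1.$$

Taking $N=K$ and applying Theorem 1 gives (2) and (3).

**Corollary 1.** (The Lasso) *Theorem 3(b) remains true if $\|x\|_0$ is replaced by $\|x\|_1$ in (1).*

## 5 ROADMAP OF PROOFS

The matrix $A$ has two eigenvalues, so every spectral preconditioner is a linear combination of $I$ and $A$. The difficulty is to exclude all other weights. By Lemma 5, an encoder can beat $N$ conjugate gradient steps only if its Jacobian correlates, after multiplication by fixed matrices, with some $(RH)^j$ with $j>N$.

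Counting parameters does not exclude this. The target depends on only $n/2$ bits, while the encoder may choose $Km$ real numbers for each support. We compare $p$-th tensor powers instead.

Take $N=K$, $m=O(n)$ and $p\approx n^{1-1/K}$. The tensor powers of all possible Jacobians lie in one subspace, of dimension at most $(Cn)^p$. By (7), the tensor powers of the targets are spread over at least $(n^{1+1/K}/C)^p$ dimensions. A correlation $\chi$ becomes $\chi^p$ after taking powers, so the gap of $n^{p/K}$ forces $\chi\to0$.

For a projection encoder, the Jacobian is a polynomial of degree at most $K$ in $s$, and (8) replaces the dimension count. Finally, we choose the profile $a$ for which conjugate gradients are slowest.

## 6 DISCUSSION ABOUT THE SCOPE OF THE RESULTS

Some bound on the width is necessary in Theorem 3(a) and (b). With $m=n^2$, a single layer can have $n$ units that each read all of $y$ and output one coordinate of the solution on $S$. The exponent $1+1/K^2$ is therefore sharp for $K=1$. We do not know whether it is sharp for larger $K$. Depth lower bounds for general networks of polynomial size face barriers from circuit complexity (Vardi and Shamir, 2020).

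The depth is fixed before the dimension grows, and we have not made $n_0$ explicit. The theorems do not cover encoders that fail regularity and also fail the stability bound in Theorem 3(b). They concern the work that remains once the support is known, so training may still help with finding the support or with exploiting a structured dictionary.

## 7 APPENDIX

**Proof of Theorem 1.** Since $P(Ax^*-D^\top y)=0$, we have

$$x^K-x^*=r(PAP)(x^0-x^*),$$

where $r$ minimizes (4). The output has at most $|S|$ nonzero entries, so its objective gap is at most $\|x^K-x^*\|_A^2$. Also $F(x^0)-F(x^*)=\|x^0-x^*\|_A^2$. This proves the rate.

Each step is a layer of a projection encoder, and such encoders are regular. On $[\mu,1]$ we have $|r|\le\mu^{-1/2}$, so the Lipschitz constant in $y$ is at most $\max_t|1-r(t)|/\sqrt t\le2/\mu$.

For $\gamma=1$, the minimizer is the rescaled Chebyshev polynomial. Its value is $T_K(\frac{1+\mu}{1-\mu})^{-2}$, which is the limit in (2). For $\gamma=0$, take

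$$\sqrt t\,r(t)=(-1)^K\,\frac{T_{2K+1}(\sqrt t)}{2K+1}.$$

This function attains its extreme values $\pm(2K+1)^{-1}$ alternately at the points $\cos^2\frac{i\pi}{2K+1}$, $0\le i\le K$. All of these are at least $(2K+1)^{-2}\ge\mu$. The difference between $r$ and a strictly better polynomial would have $K$ positive roots and a root at zero, which is impossible. ∎

**Proof of Lemma 1.** We use concentration on $SO(n)$ (Meckes, 2019, Chapter 5): a function that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-c_*nt^2/L^2)$, where $c_*>0$ is absolute. The function $O\mapsto\tau(w)$ is $C/\sqrt n$-Lipschitz. It therefore suffices to prove $|\mathbb E\tau(w)|\le C/n$. We use induction on $l$, for all $b$ at once.

For $l=1$ the trace is zero. Let $l\ge3$ be odd. If both end factors are $H$, they cancel under the trace and leave a shorter reduced word. If the end factors are traceless matrices $B_1$ and $B_2$, merge them cyclically and write $B_2B_1$ as a multiple of $I$ plus a traceless matrix. This gives two shorter reduced words.

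For even $l$, we may assume $w=HB_1\cdots HB_{l/2}$. Write $w=w_iHw_i'$, splitting at the $i$-th copy of $H$. For every skew-symmetric $X$, the law of $H$ is invariant under conjugation by $e^{tX}$. Differentiating at $t=0$ gives

$$\sum_i\mathbb E\big[w_i(XH-HX)w_i'\big]=0.$$

Multiply by $X$, take traces, and sum over $X=e_ue_v^\top-e_ve_u^\top$ with $u<v$. Since $\sum_XXYX=Y^\top-(\operatorname{tr}Y)I$, division by $n^2$ yields

$$\sum_i\mathbb E\big[\tau(w_i)\tau(Hw_i')-\tau(w_iH)\tau(w_i')\big]=O(1/n).$$

The term $i=1$ equals $\mathbb E\tau(w)$. For $i\ge2$, both $w_i$ and $w_iH$ are shorter reduced words, and the other traces are bounded. These terms are $O(1/n)$ by induction. ∎

**Proof of Lemma 2.** We first prove the three bounds in expectation over $H$. The matrix $2PU^j=U^j+H(RH)^{j-1}$ is a sum of two reduced words. This gives (6).

Let $R'$ correspond to $s'$, and put $o=\tau(R'R)=\frac2n\sum_is_is_i'$. In the product $(HR')^j(RH)^j$, repeatedly substitute $R'R=oI+(R'R-oI)$ in the middle. This gives

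$$\langle U_{s'}^j,U_s^j\rangle=o^j+\sum_{i=1}^jo^{j-i}\,\tau\big((HR')^{i-1}H(R'R-oI)H(RH)^{i-1}\big).\tag{13}$$

Every word in the sum is reduced, and $|o|^j\le|o|^{N+1}$. By Khintchine's inequality, $\|o\|_{L^k}\le\sqrt{2k/n}$ for $k\ge2$. Together with Lemma 1, this bounds the $L^{2p}$ norm of (13), over $(H,s,s')$, by

$$\Big(\frac{4p(N+1)}n\Big)^{(N+1)/2}+\frac{C_j\sqrt p}n\le C_j\,n^{-(1+1/N)/2}.$$

This gives (7).

For (8), take instead independent pairs $(s_i,s_i')$ of uniform signs with correlation $\zeta=n^{-1/(N+1)}$. Fourier expansion shows that

$$\zeta^N\sum_{|E|\le N}\|\widehat{U^j}(E)\|_\tau^2\le\sum_E\zeta^{|E|}\|\widehat{U^j}(E)\|_\tau^2=\mathbb E_{s,s'}\langle U_{s'}^j,U_s^j\rangle.$$

Now $|o|\le1$, and $o$ has mean $\zeta$ and variance at most $2/n$. Hence $\mathbb E|o|^{N+1}\le C(\zeta^{N+1}+1/n)\le C/n$. By (13) and Lemma 1, the right side has expectation at most $C_j/n$ over $H$. Dividing by $\zeta^N$ gives (8).

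Finally, apply Markov's inequality to these countably many nonnegative quantities, with failure probabilities that do not depend on $n$ and sum to $0.01$. The resulting factors are absorbed into $C_j$. In (7) this uses $p\ge1$. ∎

**Proof of Lemma 3.** We have

$$(U+U^{-1})P=(R+I)HP=4M-2P.\tag{14}$$

Thus $Y_j=QU^jP$ satisfies $Y_{j+1}=Y_j(4M-2P)-Y_{j-1}$, with $Y_{-1}=Y_0=QP$. The polynomials $V_j$ satisfy $V_{j+1}=(4t-2)V_j-V_{j-1}$, with $V_{-1}=V_0=1$. This proves the identity.

It suffices to prove (9) for $\pi(t)=T_j(2t-1)$. For $j=0$ both terms equal $1/2$. For $j\ge1$ the integral vanishes, while (14) gives $\pi(M)=\frac12(U^j+U^{-j})P$. The normalized trace of this matrix is $\tau(PU^j)$, so (6) applies. ∎

**Proof of Lemma 4.** Put $X(\theta)=(HJ(\theta)Q)^\top$. This function of $\theta$ does not involve $s$. Since $R=UH$,

$$\tau(J(\theta)QU^jR)=\langle X(\theta),U^{j+1}\rangle,\qquad\|X(\theta)\|_\tau\le\|J(\theta)\|_\tau.\tag{15}$$

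Let $p=\lceil n^{1-1/N}\rceil$, so that $p\le m$. We work in the $p$-th tensor power of the matrix space, with the inner product induced by $\langle\cdot,\cdot\rangle$.

The tensor $X(\theta)^{\otimes p}$ is a polynomial of degree at most $p$ in each of the $K$ blocks of $\theta$. All of its values lie in the span of its coefficients. The dimension $d$ of that span satisfies

$$d\le\binom{m+p}p^K\le\Big(\frac{2em}p\Big)^{Kp}\le\Big(C\,(m/n)^Kn^{K/N}\Big)^p.\tag{16}$$

Let $\Pi$ be the orthogonal projection onto the span, and let $v_s=(U_s^{j+1})^{\otimes p}$. For every $\theta$,

$$|\langle X(\theta),U_s^{j+1}\rangle|^p=|\langle X(\theta)^{\otimes p},\Pi v_s\rangle|\le\|X(\theta)\|_\tau^p\,\|\Pi v_s\|.$$

By (15), it follows that $\chi_j(s)^p\le\|\Pi v_s\|$.

Let $\Sigma$ be the operator $v\mapsto\mathbb E_s\langle v_s,v\rangle v_s$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives

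$$\mathbb E_s\chi_j^{2p}\le\operatorname{tr}(\Pi\Sigma)\le\sqrt{d\operatorname{tr}\Sigma^2}=\Big(d\ \mathbb E_{s,s'}\langle U_{s'}^{j+1},U_s^{j+1}\rangle^{2p}\Big)^{1/2}.$$

Since $j+1>N$, we can apply (7). With (16) and Jensen's inequality, we obtain

$$\mathbb E_s\chi_j\le C_j\Big((m/n)^Kn^{K/N-1-1/N}\Big)^{1/4}=C_j\beta.\qquad∎$$

**Proof of Lemma 5.** Let $r$ attain $e_N(a)$, and put $b=r(\Lambda)a$. We may perturb $r(\Lambda)$ by $\Lambda\pi$ for any polynomial $\pi$ of degree less than $N$. Optimality therefore gives

$$\int\pi\,\Lambda^2ab\,d\nu=0\qquad(\deg\pi<N).\tag{17}$$

This has two consequences. First, $a-b$ has the form $\Lambda\pi a$ with $\deg\pi<N$, so

$$\int\Lambda ab\,d\nu=\int\Lambda b^2\,d\nu=e_N(a).\tag{18}$$

Second, $\Lambda^2a_1b$ is orthogonal to all polynomials of degree less than $N$ with respect to $t\,d\nu$. Hence

$$\Lambda^2a_1b=\sum_{j=N}^{N'}\kappa_jV_j,\tag{19}$$

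where $N'$ and the coefficients $\kappa_j$ depend only on $a,N,\mu$.

Fix $s$. Gaussian integration by parts gives

$$\mathbb E_\xi[\psi_s(B\xi)\xi^\top]=\frac{\rho^2}nJ_sB\qquad\text{for some }J_s\in\mathcal C_s\text{ with }PJ_s=J_s.$$

For smooth $\psi_s$, take $J_s=\mathbb E\nabla\psi_s(B\xi)$. In general, mollify $\psi_s$. This keeps its values in $\mathbb R^S$ and its Jacobians in $\mathcal C_s$, so we can pass to the limit by compactness.

By (11), (19), Lemma 3 and the identity $PJ_s=RJ_s$,

$$\rho^{-2}\,\mathbb E_\xi\big[\psi_s(B\xi)^\top A\,b(M)\xi\big]=\tau\big(J_sQ\,(\Lambda^2a_1b)(M)\big)=\sum_{j=N}^{N'}\kappa_j\,\tau(J_sQU^jR).\tag{20}$$

Let $e=\psi_s(B\xi)-a(M)\xi$ and $v=b(M)\xi$. Since $\|e+v\|_A^2\ge0$,

$$\|e\|_A^2\ge2(a(M)\xi)^\top Av-\|v\|_A^2-2\psi_s(B\xi)^\top Av.$$

Take expectations over $s$ and $\xi$. By (9) and (18), the first two terms together contribute $\rho^2(e_N(a)/2+O(1/n))$. The last term is given by (20). This proves (12). ∎

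**Proof of Theorem 2.** Fix $s$. By Rademacher's theorem, all units are differentiable as functions of $y$ at almost every $y$. Consider such a point and one unit. Its activation is locally Lipschitz, so its derivative vanishes in every direction in which the derivatives of all its arguments vanish. Its gradient is therefore a linear combination of their gradients. It follows that $\nabla f(y)=J(\theta)$ for some $\theta$.

Thus $\nabla f$ lies almost everywhere in the compact convex set

$$\mathcal C_s(\Gamma)=\big\{J:\ \|J\|\le\Gamma,\ \ |\tau(JQU^jR)|\le\Gamma\chi_j(s)\ \text{ for all }j\ge N\big\}.\tag{21}$$

Put $\psi_s(z)=f(Dx^0+z)-x^0$. The gap in $g$ equals $\|\psi_s(z)-Gz\|_A^2$. Lemmas 4 and 5 give the result. ∎

**Proof of Theorem 3.** Fix $\gamma$ and write $\varepsilon=\varepsilon_\gamma(f)$. Since $c_\gamma\le1$, we may assume $\varepsilon\le1$.

*Step 1: choice of the profile.* For a probability measure $\omega$ on $[0,1]$, let

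$$\mathcal E(\omega)=\min_{r\in\mathcal R_N}\int\Lambda^{1-\gamma}r(\Lambda)^2\,d\omega.$$

The integral is convex and continuous in $r$. It is linear and weakly continuous in $\omega$, which ranges over a compact convex set. The minimax theorem therefore gives $\sup_\omega\mathcal E(\omega)=c_\gamma(N,\mu)$.

Mix a nearly optimal $\omega$ with a small multiple of $\nu$. The quadratic form in $r$ becomes positive definite, so $\mathcal E$ is weakly continuous at the mixture. Polynomials vanishing at zero are dense in $L^2(\nu)$, and $\nu$ has full support. Hence probability measures of the form $\Lambda^\gamma a^2\,d\nu$, with $a$ such a polynomial, are weakly dense. We can thus fix $a$, depending only on $N,\mu,\gamma,\delta$, with

$$a(0)=0,\qquad\int\Lambda^\gamma a^2\,d\nu=1,\qquad e_N(a)\ge c_\gamma(N,\mu)-\delta/2.\tag{22}$$

*Step 2: instances with a prescribed global minimizer.* For each $s$, choose $x^0$ with support $S$ and $\min_{i\in S}|x_i^0|\ge2\sqrt{\lambda/\mu}$. In case (a), choose it as in Definition 1(a). Let

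$$y=Dx^0+z,\qquad x^*=x^0+Gz,\qquad u=D^\top(y-Dx^*).$$

Then $Pu=0$ and $\|u\|=O(\|z\|)$. For small $z$ and every $x$,

$$F(x)-F(x^*)=\|x-x^*\|_A^2-2u^\top x+\lambda(\|x\|_0-|S|).\tag{23}$$

If $x$ has support $S$, this equals $\|x-x^*\|_A^2$. Otherwise, use $A\succeq\mu I$ to bound (23) from below coordinate by coordinate:

- An index $i\in S$ with $x_i=0$ contributes $\mu(x_i^*)^2-\lambda$.
- An index $i\notin S$ with $x_i\ne0$ contributes at least $\lambda-u_i^2/\mu$.
- Every other index contributes a nonnegative amount.

For small $z$, the first two contributions are at least $\lambda/2$. So $x^*$ is the unique global minimizer, $(y,x^0)$ is an instance, and every point with a different support has gap at least $\lambda/2$.

The gap of the encoder is at most $\varepsilon\|A^{\gamma/2}Gz\|^2$. For all sufficiently small $z$, its output therefore has support $S$ and satisfies

$$\|f(Dx^0+z)-x^0-Gz\|_A^2\le\varepsilon\|A^{\gamma/2}Gz\|^2.$$

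In particular, $f(Dx^0)=x^0$.

*Step 3: a tangent map.* Consider the maps $z\mapsto(f(Dx^0+tz)-x^0)/t$ as $t\downarrow0$. In cases (a) and (c), they converge by the chain rule to a linear map $z\mapsto J(\theta)z$. In case (b), a subsequence converges locally uniformly by the Arzelà–Ascoli theorem. In each case, the limit $\psi_s$ takes values in $\mathbb R^S$ and satisfies

$$\|\psi_s(z)-Gz\|_A^2\le\varepsilon\|A^{\gamma/2}Gz\|^2\qquad\text{for all }z.\tag{24}$$

When $\psi_s$ is linear, (24) bounds its norm by $(1+\mu^{-1/2})\|G\|\le2/\mu$.

We now bound the maximum in (12).

In case (a), the matrix of $\psi_s$ lies in the set $\mathcal C_s(2/\mu)$ of (21). By Lemma 4, the maximum is at most $C\beta\le Cc^{K/4}$.

In case (b), the rescaled maps have Jacobians in $\mathcal C_s(\Gamma)$ almost everywhere. This set is closed and convex, and the derivatives of their mollifications converge to those of the mollified limit. So $\psi_s$ also has Jacobians in $\mathcal C_s(\Gamma)$ almost everywhere. The maximum is at most $C\Gamma\beta\le Cc^{K/4}$.

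In case (c), every entry of $\theta$ is affine in $s$. The matrix $J_s$ of $\psi_s$ is therefore a polynomial of degree at most $K\le N$ in $s$, with $\|J_s\|\le2/\mu$. Take $\mathcal C_s=\{J_s\}$. By (15), Parseval's identity and (8), the maximum is at most $Cn^{-1/(2N+2)}$.

*Step 4: conclusion.* Substitute $z=B\xi$ in (24) and take expectations. By (9) and (22), the right side is at most $\rho^2\varepsilon(1/2+C/n)$. Lemma 5 bounds the left side from below. Hence

$$\varepsilon\ge e_N(a)-C\big(c^{K/4}+n^{-1/(2N+2)}\big).$$

Choose $c$ small and $n_0$ large enough that the subtracted term is at most $\delta/2$ for both values of $\gamma$. Then (22) completes the proof. ∎

**Proof of Corollary 1.** Only Step 2 changes. Take $x^0=1_S$ and $y^0=Dx^0+\frac\lambda2D^{-1}1_S$. For $y=y^0+z$, put $x^*=x^0+Gz$ and $u=Dz-AGz$, so that $Pu=0$. For small $z$,

$$F(x)-F(x^*)=\|x-x^*\|_A^2+\lambda\sum_{i\in S}(|x_i|-x_i)+\sum_{i\notin S}(\lambda|x_i|-2u_ix_i).$$

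This is at least $\|x-x^*\|_A^2+\frac\lambda2\|(I-P)x\|_1$, and it equals $\|Gz\|_A^2$ at $x=x^0$. Thus $(y,x^0)$ is an instance, and the part of the encoder's output outside $S$ is $O(\|z\|^2)$. That part vanishes in the tangent map at $y^0$. The tangent map therefore takes values in $\mathbb R^S$ and satisfies (24), and Steps 3 and 4 apply. ∎

## 8 CONCLUSION

For warm-started $\ell^0$ regularized least squares, at fixed depth and in high dimension, regular and stable encoders of width $o(n^{1+1/K^2})$ have the same optimal worst-case rate as Chebyshev steps with support projection. Within these classes, unlimited knowledge of the dictionary improves neither the order of the accelerated rate nor its constant. The width at which training begins to help remains open for $K\ge2$.
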